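\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\M}{\mathcal M}
\newcommand{\calC}{\mathcal C}
\newcommand{\calF}{\mathcal F}
\newcommand{\calU}{\mathcal U}
\newcommand{\Tan}{\mathrm T}
\newcommand{\Ret}{\mathcal R}
\newcommand{\Lift}{\mathcal L}
\newcommand{\St}{\mathrm{St}}
\newcommand{\Gr}{\mathrm{Gr}}
\newcommand{\dd}{\mathrm d}
\DeclareMathOperator{\Rm}{Rm}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\trace}{trace}
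\DeclareMathOperator{\diag}{diag}

\title[Convexity of Riemannian coarse models]{Convexity of Riemannian Coarse Models with Application to Normalization and Orthogonality Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The coarse model of Euclidean multilevel optimization is convex whenever the coarse objective is. We determine for which retractions the Riemannian coarse model has the corresponding property on small balls. In dimension at least four, a single tangency condition decides the question. If it holds, every retraction-convex objective yields a convex program in the tangent space. If it fails, strongly retraction-convex objectives yield coarse models with arbitrarily many local minimizers, and the query complexity is at least a power of the inverse accuracy. Apart from a degenerate case in which all but one coordinate are updated linearly, the retractions satisfying the condition are locally the projections onto a convex hypersurface along a one-parameter group of affine maps. Among compact simply connected manifolds of dimension at least four, only spheres carry such an analytic retraction. In particular, the projective retraction on an ellipsoid preserves convexity, the exponential map on the same ellipsoid does not, and no analytic retraction does on a complex Stiefel manifold $\St(m,N)$ with $2\le m<N$.
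\end{abstract}

\maketitle

\section{Introduction}

We study the minimization problem
\begin{equation}\label{eq:coarse}
	\min_{z\in\calC_y}\; q(z)=f(z)-\langle w,\Lift_y(z)\rangle_y,
\end{equation}
where $\M$ is an $n$-dimensional Riemannian manifold with a retraction $\Ret$, the lifting map $\Lift_y$ is the local inverse of $\Ret_y$, the set $\calC_y$ is a neighborhood of $y\in\M$, and $w\in\Tan_y\M$. This is the Riemannian coarse model of Elshiaty, Petra, P\"uschel, Stykel and Vanmaele~\cite{EPPSV26}. There, $f$ is the coarse objective, and $w$ is the difference between its gradient and the restricted fine gradient. Since the restriction is surjective, any vector $w$ can occur.

In a Euclidean space, convexity of $f$ serves two purposes. It turns a decrease of $q$ into a descent direction on the fine level, and it makes $q$ convex, so that the coarse problem can be solved. The first property is extended to manifolds in~\cite{EPPSV26} under the hypothesis that $f$ is retraction-convex on $\calC_y$. We ask about the second: \emph{for which retractions does this hypothesis make~\eqref{eq:coarse} a convex problem?}

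In the variable $v=\Lift_y(z)$, the correction term is linear, so the issue is convexity of $f\circ\Ret_y$. The hypothesis gives convexity along the rays from the origin of $\Tan_y\M$, and one might expect to control other lines only in flat geometries. This expectation is wrong. On a sphere with $\Ret_x(v)=(x+v)/\|x+v\|$, every line in $\Tan_y\M$ is mapped to a retraction curve issuing from another point, with the correct parametrization. We show that, up to a degenerate case, a generalization of this mechanism accounts for all curved examples.

\subsection{Related work}

The Euclidean coarse model is due to Nash~\cite{Nash00} and was analyzed with line searches in~\cite{WenG10}. Riemannian versions appear in~\cite{SutV21,MuePZ23,EPPSV26}. The convergence theorem of~\cite{EPPSV26} requires a decrease of the coarse model and does not address its minimization.

Two notions of retraction convexity are in use. Convexity along retraction curves is employed by Huang, Gallivan and Absil~\cite{HuaGA15} and in~\cite{EPPSV26}; the associated convex sets were studied by S\'eguin and Kressner~\cite{SegK24}. Huang and Wei~\cite{HuaW22} instead require the pullbacks $f\circ\Ret_y$ to be convex. Their Lemma~3.3 shows that this holds for a second-order retraction near a point with positive definite Hessian, on a neighborhood that depends on $f$. Our question is when the first notion implies convexity of the pullback at the center of a ball chosen independently of $f$.

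The closest rigidity result that we know is due to Krist\'aly, Li, L\'opez-Acedo and Nicolae~\cite{KLLN16}: on a Hadamard manifold, all functions $\langle w,\exp_y^{-1}(\cdot)\rangle_y$ are geodesically affine only if the manifold is Euclidean. Problems of the form~\eqref{eq:coarse} with the exponential map also define the Fenchel conjugate of~\cite{BHLTV21} and occur in difference-of-convex optimization, where Busemann functions have been proposed as a replacement for the correction term~\cite{FGLNZ26}. Mart\'inez-Rubio~\cite{Mar22} uses geodesic maps in constant curvature to reduce geodesically convex problems to Euclidean problems with a relaxed form of convexity. We are not aware of a characterization for general retractions, or of a query lower bound for~\eqref{eq:coarse}.

Our proofs use two classical tools: hidden bumps in oracle complexity~\cite{NemY83}, and the reconstruction of an affine hypersurface from its Gauss and Codazzi equations~\cite{NomS94}. The retractions that we obtain resemble the projection-like retractions of Absil and Malick~\cite{AbsM12}, with orbits of an affine flow in place of affine subspaces.

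\subsection{Contribution and organization}

We allow any smooth retraction and any family of balls defined by a smooth divergence. The results are the following.
\begin{enumerate}
	\item \textit{Characterization.} For $n\ge4$, all coarse models of retraction-convex objectives are convex in the tangent space if and only if they have no spurious local minimizers, and if and only if a tangency condition holds; see Theorem~\ref{thm:char}.
	\item \textit{Lower bound.} If the condition fails with a definite sign on a $k$-dimensional subspace, solving~\eqref{eq:coarse} to accuracy $\varepsilon$ takes $\Omega(\varepsilon^{-k/2})$ queries, even though $f$ itself can be minimized with $O(\log(1/\varepsilon))$ queries; see Theorem~\ref{thm:lower}.
	\item \textit{Classification.} Projection onto a convex hypersurface along an affine flow preserves convexity. For $n\ge4$, on an open dense set, every convexity-preserving retraction is locally of this form or updates $n-1$ coordinates linearly; see Proposition~\ref{prop:norm} and Theorem~\ref{thm:class}.
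	\item \textit{Topological obstructions.} The first real Pontryagin class must vanish. For analytic retractions and $n\ge4$, a compact simply connected $\M$ must be a sphere; see Theorem~\ref{thm:global}.
\end{enumerate}

Section~\ref{sec:prelim} fixes the geometric setting. Section~\ref{sec:convex} proves the lower bound and the characterization, and Section~\ref{sec:class} constructs and classifies the retractions. Section~\ref{sec:appl} treats the three geometries used in~\cite{EPPSV26}, and Section~\ref{sec:concl} lists the cases left open.

\section{Preliminaries}\label{sec:prelim}

Manifolds are connected and without boundary. A retraction need only be defined and smooth near the zero section of $\Tan\M$. The metric in~\eqref{eq:coarse} merely identifies $w$ with a covector and plays no further role.

\subsection{Retractions and their connections}

Each lifting map $\Lift_y$ is a chart around $y$. Let $\nabla^y$ be the flat connection of this chart, and let $\nabla$ be the torsion-free connection whose Christoffel symbols at each point $z$ are those of $\nabla^z$ at $z$. For a second-order retraction, $\nabla$ is the Levi-Civita connection. The difference
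\[
	K^y=\nabla-\nabla^y
\]
is a symmetric vector-valued bilinear form. Its value $K^y_z$ at $z$ is smooth in $(y,z)$, and $K_z^z=0$. For a function $f$ and a curve $c(t)=\Ret_y(v+tu)$, we have
\begin{equation}\label{eq:hess}
	(\nabla^y)^2f=\nabla^2f+\dd f\circ K^y,\qquad \nabla_{\dot c}\dot c=K^y(\dot c,\dot c).
\end{equation}
When $y$ is fixed, we work in the chart $\Lift_y$ and write $D=\nabla^y$ and $K=K^y$. Since $D$ is flat, the curvature of $\nabla$ is
\begin{equation}\label{eq:curv}
	\Rm(X,Y)Z=(D_XK)(Y,Z)-(D_YK)(X,Z)+K(X,K(Y,Z))-K(Y,K(X,Z)).
\end{equation}

\subsection{Balls and retraction convexity}

A \emph{divergence} is a smooth function $\rho_y(z)$, defined near the diagonal of $\M\times\M$, such that $\rho_y$ and its differential vanish at $y$ and its Hessian $g_y$ at $y$ is positive definite. Examples are $\frac12\operatorname{dist}(y,z)^2$ and $\frac12\|\Lift_y(z)\|_y^2$. The \emph{ball} $\calC_y^r$ is the component of $\{\rho_y\le r\}$ containing $y$. A statement holds \emph{on small balls} if every point has a neighborhood $\calU$ and an $r_0>0$ such that it holds for all $y\in\calU$ and $0<r\le r_0$.

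We write $\theta=\theta^y=\dd\rho_y$ and $H=D^2\rho_y$. In the chart $\Lift_y$, we use the constant norm $|\cdot|$ given by $g_y$. In any coordinates,
\begin{equation}\label{eq:theta}
	\theta^y_z=g_z(z-y,\cdot)+O(|z-y|^2).
\end{equation}
Thus $y\mapsto\theta^y_z$ is a local diffeomorphism onto a neighborhood of $0\in\Tan_z^*\M$. In particular, \emph{every hyperplane of $\Tan_z\M$ equals $\ker\theta^y_z$ for points $y$ arbitrarily close to $z$}. We use this fact repeatedly.

A \emph{retraction segment} with base point $x$ is a curve $c(t)=\Ret_x(t\Lift_x(z))$, $0\le t\le1$. Following~\cite{EPPSV26}, a set is \emph{$\Ret$-convex} if it contains the segments between its points, and a function on it is \emph{$\Ret$-convex} if it is convex along all of them. The next lemma collects the elementary estimates that we need; compare~\cite{SegK24}.

\begin{lem}[Small balls]\label{lem:balls}
	In the chart $\Lift_y$, a small ball $\calC_y^r$ is a compact convex body of diameter at most $1/2$ on which $H$ is positive definite. It is $\Ret$-convex, and its retraction segments satisfy
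	\begin{equation}\label{eq:seg}
		|\ddot c|\le|\dot c|^2,\qquad |\dot c(t')|\le2|\dot c(t)|,\qquad (\rho_y\circ c)''\ge\tfrac12|\dot c|^2 .
	\end{equation}
\end{lem}
\begin{proof}
	As $r\to0$, the ball and all segments with endpoints in it shrink to $y$, locally uniformly in $y$. On them, $H\to g_y$ and $\theta\to0$. A segment with base point $x$ satisfies
	\begin{equation}\label{eq:acc}
		\ddot c=(K^x-K^y)(\dot c,\dot c),
	\end{equation}
	and both tensors tend to zero. This gives the first and third inequalities. The second follows because the differential of $\Lift_y\circ\Ret_x$ tends to the identity. Finally, $\rho_y$ is convex along straight lines and along segments, which proves both convexity claims.
\end{proof}

On such a ball, we call $f$ \emph{strongly $\Ret$-convex} if $(f\circ c)''\ge|\dot c|^2$ along every segment.

\section{Convexity of the coarse model}\label{sec:convex}

We now state the property under study and the condition that will characterize it.

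\begin{defn}
	The pair $(\Ret,\rho)$ \emph{preserves convexity} if, on small balls $\calC_y^r$, the pullback $f\circ\Ret_y$ is convex for every $\Ret$-convex $f\in C^2(\calC_y^r)$. It satisfies the \emph{tangency condition} if, for all $(y,z)$ near the diagonal,
	\begin{equation}\label{eq:T}
		K^y_z(u,u)=0\qquad\text{for all }u\in\ker\theta^y_z. \tag{T}
	\end{equation}
\end{defn}

By~\eqref{eq:hess}, condition~\eqref{eq:T} says that the image of a straight line in $\Tan_y\M$ has no covariant acceleration at the point where it is tangent to the boundary of a ball centered at $y$.

\subsection{Lower bound}

Segments that are nearly tangent to the boundary of a ball are short. Their base points are therefore nearby, and retraction convexity imposes little in those directions. This leaves room for hard instances when~\eqref{eq:T} fails.

\begin{thm}[Nonconvex coarse models]\label{thm:lower}
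	Let $\calC=\calC_y^r$ have the properties in Lemma~\ref{lem:balls}, and let $z\in\partial\calC$. Suppose that a linear functional $\ell$ makes $u\mapsto\ell(K^y_z(u,u))$ definite on a subspace $E\subset\ker\theta_z^y$ of dimension $k\ge1$. Then there are $w\in\Tan_y\M$ and a $C^2$-bounded family $\calF$ of smooth strongly $\Ret$-convex functions on $\calC$ with the following properties.
	\begin{enumerate}
		\item[(i)] The coarse models of functions in $\calF$ can have arbitrarily many strict local minimizers in the interior of $\calC$, with distinct values.
		\item[(ii)] Consider a randomized algorithm that queries values and derivatives of any order of $f$. If, for every $f\in\calF$, it returns with probability at least $1/2$ a point with $q\le\min_\calC q+\varepsilon$, then its worst-case number of queries is $\Omega(\varepsilon^{-k/2})$ as $\varepsilon\to0$.
	\end{enumerate}
\end{thm}
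\begin{proof}
	We regard $\ell$ as a linear function in the chart $\Lift_y$ and rescale it so that $-\ell(K_z^y(u,u))\ge4|u|^2$ on $E$. Let $P$ be the orthogonal projection onto $E^\perp$. We claim that, for some $\alpha\in(0,1)$, all segments in $\calC$ satisfy
	\begin{equation}\label{eq:short}
		\ell(\ddot c(t))\ge3|\dot c(t)|^2\qquad\text{if }\ |c(t)-z|\le\alpha\ \text{ and }\ |P\dot c(t)|\le\alpha|\dot c(t)|.
	\end{equation}
	For a nonconstant segment with base point $x$, put $s=t|\dot c(t)|$ and $u=\dot c(t)/|\dot c(t)|$. Taylor's formula and~\eqref{eq:seg} give
	\[
		r\ge\rho_y(x)\ge\rho_y(c(t))-s\,\theta_{c(t)}(u)+s^2/16,\qquad |x-c(t)|\le2s.
	\]
	Under the restrictions in~\eqref{eq:short}, $\rho_y(c(t))\to r$ and $\theta_{c(t)}(u)\to0$ uniformly as $\alpha\to0$. Hence $s\to0$ and $K^x_{c(t)}\to0$, and the claim follows from~\eqref{eq:acc}.

	Set $\Lambda=(|\ell|+3)/\alpha^2$. Choose a point $p$ and $0<\delta\le1/(2\Lambda)$ such that the set $\{|v-p|\le2\delta\}$ lies in the interior of $\calC$ and within distance $\alpha$ of $z$. Let $\chi$ be smooth, convex and nondecreasing, with $\chi=0$ on $(-\infty,\delta^2]$ and $\chi'(4\delta^2)\ge|\ell|+\Lambda+2$. Define
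	\[
		f_0(v)=\ell(v)+\tfrac\Lambda2|P(v-p)|^2+\chi(|v-p|^2).
	\]
	Lemma~\ref{lem:balls} gives $(|c-p|^2)''\ge|\dot c|^2$, and therefore
	\[
		(f_0\circ c)''\ge\ell(\ddot c)+\Lambda|P\dot c|^2-\Lambda|c-p|\,|\dot c|^2+\chi'(|c-p|^2)\,|\dot c|^2 .
	\]
	If $|c-p|\le2\delta$, the first two terms add up to at least $3|\dot c|^2$, either by~\eqref{eq:short} or by the choice of $\Lambda$, and the third is at least $-|\dot c|^2$. Otherwise, the first three terms add up to at least $-(|\ell|+\Lambda)|\dot c|^2$. In both cases, $(f_0\circ c)''\ge2|\dot c|^2$.

	Choose $w$ with $\langle w,\cdot\rangle_y=\ell$. The coarse model $q_0=f_0-\ell$ is nonnegative and vanishes on the disc $\{p+u:u\in E,\ |u|\le\delta\}$. For $0<h\le\delta$, a maximal $2h$-separated subset $\{p_1,\dots,p_I\}$ of this disc has $I\ge(\delta/2h)^k$ elements. Fix a smooth function $\beta\ge0$ with compact support in the open unit ball, a unique maximizer at $0$, and $\|D\beta\|_\infty+\|D^2\beta\|_\infty\le1$. The functions
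	\[
		\beta_j(v)=h^2\beta((v-p_j)/h)
	\]
	have disjoint supports and satisfy $|(\beta_j\circ c)''|\le|\dot c|^2$. Let $\calF$ consist of all $f_0-\sum_j\lambda_j\beta_j$ with $0<h\le\delta$ and $\lambda_j\in[0,1]$. This family is $C^2$-bounded and its members are strongly $\Ret$-convex. If $\lambda_j>0$, then $p_j$ is a strict local minimizer of the coarse model with value $-\lambda_jh^2\beta(0)$. This proves~(i).

	For~(ii), determine $h$ by $h^2\beta(0)=2\varepsilon$, and take $f=f_0-\beta_j$ with $j$ uniformly distributed. A successful output has $q<0$, so it lies in the support of $\beta_j$. Fix the random seed of an algorithm making at most $T$ queries. On $f_0$, its queries and output meet at most $T+1$ supports. For every other $j$, it behaves identically on $f_0-\beta_j$ and fails. Averaging gives $(T+1)/I\ge1/2$.
\end{proof}

\begin{rem}[The correction term causes the difficulty]
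	Every $f\in\calF$ can be minimized over $\calC$ with $O(\log(1/\varepsilon))$ gradient queries. Indeed, there are $0<m_0\le m_1$, independent of $f$, with
	\[
		\tfrac{m_0}2|\Lift_x(z)|^2\le f(z)-f(x)-\dd f_x[\Lift_x(z)]\le\tfrac{m_1}2|\Lift_x(z)|^2,\qquad x,z\in\calC.
	\]
	Let $x^+$ minimize the resulting upper bound for $f$ over $\calC$, and let $x^*$ minimize $f$. Comparison with $\Ret_x(t\Lift_x(x^*))$ for $t=m_0/m_1$ gives $f(x^+)-f(x^*)\le(1-t)(f(x)-f(x^*))$.
\end{rem}

\subsection{Consequences of the tangency condition}

At first order, condition~\eqref{eq:T} forces the curvature to have the form that it has on a hypersurface.

\begin{prop}[Gauss equation]\label{prop:gauss}
	If~\eqref{eq:T} holds, there is a smooth field $S$ of endomorphisms of $\Tan\M$ such that
	\begin{equation}\label{eq:gauss}
		(D_vK^y)_y(u,u)=-2g(v,u)Su,\qquad \Rm(X,Y)Z=g(Y,Z)SX-g(X,Z)SY.
	\end{equation}
\end{prop}
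\begin{proof}
	Write $J(v,u)=(D_vK^y)_y(u,u)$. If $v\ne0$ and $g_y(v,u)=0$, then~\eqref{eq:theta} provides vectors $u_t\to u$ in the kernel of $\theta$ at $\Ret_y(tv)$. Dividing~\eqref{eq:T} by $t$ and letting $t\to0$ gives $J(v,u)=0$. Since $J$ is quadratic in $u$, it follows that $J(v,u)=-2g(v,u)S_vu$ with $S_v$ linear. Since $J$ is linear in $v$, the quotient $J(v,u)/g(v,u)$ does not depend on $v$. Thus $S_v=S$. Polarizing and inserting into~\eqref{eq:curv} at $y$ gives the second identity.
\end{proof}

For the rest of this section, let $n\ge4$ unless stated otherwise. For $z\ne y$, let $\kappa=\kappa_z^y$ be the second smallest eigenvalue, counted with multiplicity, of $H|_{\ker\theta}$ relative to $g_z$. It is continuous and tends to $1$ on the diagonal. Put $\vartheta^y=\theta^y/\kappa^y$. The following proposition shows that $K^y_z$ depends on $y$ only through this covector.

\begin{prop}[Normal form]\label{prop:normal}
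	If~\eqref{eq:T} holds, there is a continuous vector field $\zeta$ on $\M$ such that, for $z\neq y$ near the diagonal,
	\begin{equation}\label{eq:normal}
		K^y_z(u,u)=-2\,\vartheta_z^y(u)\,S_zu+\vartheta_z^y(u)^2\,\zeta_z .
	\end{equation}
	Moreover, the following statements hold.
	\begin{enumerate}
		\item[(i)] On the open set where $\rank S\ge2$, we have $H=\kappa g$ on $\ker\theta$, both $\kappa$ and $\zeta$ are smooth, and there is a smooth one-form $\phi$ with $(\nabla_XS)X=g(X,X)\zeta+\phi(X)SX$.
		\item[(ii)] On an open set where $S$ has constant rank $0$ or $1$, the subbundle $\im S$ is $\nabla$-parallel and contains $\zeta$.
	\end{enumerate}
\end{prop}
\begin{proof}
	Fix $y$. By~\eqref{eq:T}, away from $y$ we can write $K(X,Y)=-\theta(X)AY-\theta(Y)AX$ with a smooth endomorphism field $A$. For $X,Y,Z\in\ker\theta$, equations~\eqref{eq:curv} and~\eqref{eq:gauss} give
	\[
		H(Y,Z)AX-H(X,Z)AY=g(Y,Z)SX-g(X,Z)SY.
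	\]
	Choose a $g$-orthonormal basis $e_1,\dots,e_{n-1}$ of $\ker\theta$ diagonalizing $H$, with eigenvalues $\kappa_j>0$. Then
	\begin{equation}\label{eq:eig}
		\kappa_jAe_i=Se_i\qquad\text{for }i\ne j.
	\end{equation}
	If $Se_i\ne0$, the $n-2\ge2$ eigenvalues $\kappa_j$ with $j\ne i$ coincide, and hence equal $\kappa$. If $Se_i=0$, then $Ae_i=0$. Thus $\kappa A=S$ on $\ker\theta$. This yields~\eqref{eq:normal} with a vector $\zeta_z^y$ that is continuous in $(y,z)$ but may still depend on $y$.

	Let $\nu$ be the rank of $S|_{\ker\theta}$. By~\eqref{eq:eig}, the identity $H=\kappa g$ holds on $\ker\theta$ if $\nu\ge2$, and on $\ker\theta\cap\ker S$ if $\nu=1$. Where $\nu\ge1$, the relation $\kappa A=S$ on $\ker\theta$ also shows that $\kappa$ and $\zeta^y$ are smooth.

	Assume $\nu\ge1$. Take $X\in\ker\theta$ and $N$ with $\vartheta(N)=1$, and put $h=H(X,X)/\kappa$. Modulo $\R\,SX$, we have
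	\[
		(D_XK)(N,X)\equiv-(D_XS)X-hSN+h\zeta^y,\qquad (D_XS)X\equiv(\nabla_XS)X.
	\]
	The other three terms of~\eqref{eq:curv} for $\Rm(X,N)X$ are multiples of $SX$. Comparison with~\eqref{eq:gauss} yields
	\begin{equation}\label{eq:mixed}
		(\nabla_XS)X\equiv h\,\zeta^y+\big(g(X,X)-h\big)SN\pmod{\R\,SX}.
	\end{equation}
	If instead $S$ vanishes near $z$, then $K=\theta\otimes\theta\,\zeta'$ with $\zeta'$ smooth. The same computation, with $\theta$ in place of $\vartheta$, gives $H(X,X)\zeta'=0$. Hence $\zeta_z^y=0$ in this case.

	Now fix $z$ with $S_z\ne0$, and call $y$ generic if $\nu\ge\min\{2,\rank S_z\}$. By~\eqref{eq:theta}, generic points are dense near $z$. For generic $y$ and $y'$, the space $W=\ker\theta_z^y\cap\ker\theta_z^{y'}$ has dimension at least two. If $W$ contains a nonzero $X\in\ker S$, then~\eqref{eq:mixed} gives
	\[
		g(X,X)\zeta^y=(\nabla_XS)X=g(X,X)\zeta^{y'}.
	\]
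	Otherwise, $S$ is injective on $W$, so $\nu\ge2$ for both points. Then~\eqref{eq:mixed} puts $\zeta^y-\zeta^{y'}$ in $\R\,SX$ for every nonzero $X\in W$, and again $\zeta^y=\zeta^{y'}$. By continuity, $\zeta^y_z$ is independent of $y$ for all $z$ in the closure of $\{S\ne0\}$. Outside this closure it is zero. This proves~\eqref{eq:normal}.

	For~(i), the identity $H=\kappa g$ on $\ker\theta$ extends from generic $y$ by continuity, and $\nu\ge1$ for all $y\neq z$. Thus~\eqref{eq:mixed} shows that the quadratic map $Q(X)=(\nabla_XS)X-g(X,X)\zeta$ satisfies $Q(X)\in\R\,SX$ for all $X$. In components, $Q_iS_j=Q_jS_i$. Two of the linear forms $S_j$ are independent, say $S_1$ and $S_2$. Hence $Q_1=\phi S_1$ for a linear form $\phi$, and then $Q=\phi S$. This determines $\phi$ smoothly.

	For~(ii), rank zero has been treated. In rank one, write locally $SX=\sigma(X)\eta$. Modulo $\eta$, equation~\eqref{eq:mixed} reads $\sigma(X)\nabla_X\eta\equiv h\zeta$. A nonzero $X\in\ker\theta\cap\ker\sigma$ gives $\zeta\equiv0$. Varying $y$, we obtain $\nabla_X\eta\equiv0$ whenever $\sigma(X)\ne0$, and hence for all $X$.
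\end{proof}

\subsection{Characterization}

The normal form allows us to match any straight line in $\Tan_y\M$, to second order, with a retraction segment whose base point lies in the ball.

\begin{thm}[Convexity of the coarse model]\label{thm:char}
	For $n\ge4$, the following are equivalent.
	\begin{enumerate}
		\item[(a)] The pair $(\Ret,\rho)$ preserves convexity.
		\item[(b)] On small balls, for every $\Ret$-convex $C^2$ objective and every $w$, each local minimizer of~\eqref{eq:coarse} is global.
		\item[(c)] The tangency condition~\eqref{eq:T} holds.
	\end{enumerate}
	The implications \textup{(a)}$\Rightarrow$\textup{(b)}$\Rightarrow$\textup{(c)} hold in every dimension.
\end{thm}
\begin{proof}
	Under~(a), the function $q\circ\Ret_y$ is convex on a convex body, which gives~(b). If~(c) fails, it fails at pairs $(y,z)$ converging to a point of the diagonal. Theorem~\ref{thm:lower} with $r=\rho_y(z)$ and $k=1$ then contradicts~(b).

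	Assume~(c). Let $f$ be $\Ret$-convex on $\calC=\calC_y^r$, let $z\ne y$ be an interior point, and let $|u|=1$. It suffices to prove $D^2f_z(u,u)\ge0$. Replacing $u$ by $-u$ if necessary, we assume $b=\vartheta^y_z(u)\ge0$. If $b=0$, then $K^y_z(u,u)=0$, and the claim follows from~\eqref{eq:hess} and convexity along $\Ret_z(tu)$ for small $t\ge0$.

	Let $b>0$. Below, $o(1)$ refers to $r\to0$ and is uniform in $z$ and $u$, and locally uniform in $y$. In particular, $b=o(1)$. The terminal velocity of the segment from $x$ to $z$ is a smooth function of $x$, with value zero and differential $-\mathrm{id}$ at $x=z$. By the inverse function theorem, it equals $su$ for a smooth curve of base points $x(s)=z-su+O(s^2)$. For $0<s\le3b/2$, Taylor's formula and~\eqref{eq:theta} give
	\begin{align*}
		\rho_y(x(s))&=\rho_y(z)-sb\,(1+o(1))+\tfrac12s^2(1+o(1))<\rho_y(z),\\
		\vartheta_z^{x(s)}(u)&=s\,(1+o(1)).
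	\end{align*}
	So these base points lie in $\calC$, and by the intermediate value theorem one of them, $x=x(s)$, satisfies $\vartheta_z^x(u)=b$. Equation~\eqref{eq:normal} gives $K_z^x(u,u)=K_z^y(u,u)$. For the segment $c$ from $x$ to $z$, we conclude from~\eqref{eq:hess} that
	\[
		s^2D^2f_z(u,u)=s^2(\nabla^x)^2f_z(u,u)=(f\circ c)''(1)\ge0.\qedhere
	\]
\end{proof}

When~\eqref{eq:T} holds, the center-of-gravity method~\cite{NemY83} thus solves~\eqref{eq:coarse} with $O(n\log(1/\varepsilon))$ first-order queries, where $\varepsilon$ is relative to the oscillation of $q$. When it fails, Theorem~\ref{thm:lower} excludes any bound that is polylogarithmic in $1/\varepsilon$.

\section{Construction and classification of retractions}\label{sec:class}

We next solve the tangency condition, beginning with a family of examples.

\subsection{Normalization retractions}

Let $a(p)=Bp+b$ be an affine vector field on $\R^{n+1}$. Its flow $\varphi_s$ consists of affine maps. Let $\M\subset\R^{n+1}$ be a hypersurface transversal to $a$, and assume that its second fundamental form relative to $a$ is positive definite. This form gives the $a$-component of the acceleration of curves in $\M$. For $p$ near $\M$, let $\tau(p)$ be the unique small time for which $\pi(p)=\varphi_{\tau(p)}(p)$ lies in $\M$.

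\begin{defn}
	The \emph{normalization retraction} of $(\M,a)$ and its divergence are
	\[
		\Ret_x(v)=\pi(x+v),\qquad \rho_x(\Ret_x(v))=\tau(x+v).
	\]
\end{defn}

Since $\tau=0$ on $\M$ and $\dd\tau[a]=-1$, the Hessian of $\tau$ on $\Tan_x\M$ is the second fundamental form. Hence $\rho$ is a divergence. The boundary of $\calC_x^r$ lies in the hyperplane $\varphi_r(x+\Tan_x\M)$, so the balls are caps of $\M$.

\begin{prop}[Normalization preserves convexity]\label{prop:norm}
	Let $\Ret$ be a normalization retraction, in any dimension. On small balls $\calC_y^r$, every $\Ret$-convex $C^1$ function has a convex pullback $f\circ\Ret_y$.
\end{prop}
\begin{proof}
	Consider a full chord through the interior of the convex body $y+\Lift_y(\calC_y^r)$. The function $\tau$ equals $r$ at its endpoints and attains its minimum $s$ at an interior point $p$. Write the chord as $p+tu$, $t_-\le t\le t_+$, and set $x=\varphi_s(p)\in\calC_y^r$ and $\tilde u=e^{sB}u$. The identity $\tau\circ\varphi_s=\tau-s$ gives $\dd\tau_x[\tilde u]=\dd\tau_p[u]=0$, so $\tilde u\in\Tan_x\M$. Since $\varphi_s$ is affine and $\pi\circ\varphi_s=\pi$,
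	\[
		\Ret_x(t\tilde u)=\pi(\varphi_s(p+tu))=\pi(p+tu).
	\]
	Thus $f(\pi(p+tu))$ is convex on $[t_-,0]$ and on $[0,t_+]$. Being differentiable at $0$, it is convex on $[t_-,t_+]$.
\end{proof}

The field $a(p)=-p$ gives the retraction $(x+v)/\|x+v\|$ for any norm with a smooth, positively curved unit sphere. The field $a(p)=p$ covers the hyperboloid and the positive definite matrices of determinant one. The flow need not be radial: for any positive definite matrix $G$, the map $e^{-sG}(x+v)$, with $s$ chosen to restore unit length, is a normalization retraction on the round sphere.

\subsection{Local classification}

To prove the converse, we first recover the hypersurface and then the flow.

\begin{prop}[Reconstruction of the hypersurface]\label{prop:immersion}
	Let $n\ge4$ and assume~\eqref{eq:T}. Let $\calU\subset\M$ be a simply connected open set in which the points with $\rank S\ge2$ are dense. Then there are an immersion $\iota\colon\calU\to\R^{n+1}$, a transversal field $\xi$, and a one-form $\omega$ such that
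	\begin{equation}\label{eq:imm}
		\nabla^2\iota=g\,\xi,\qquad \dd\xi=-\dd\iota\circ S+\omega\,\xi .
	\end{equation}
\end{prop}
\begin{proof}
	Put $\Gamma(X,Y,Z)=(\nabla_Xg)(Y,Z)-(\nabla_Yg)(X,Z)$. At a point with $\rank S\ge2$, take $X,Y$ that are $g$-orthogonal to $Z$. Since $n\ge4$, we can choose $y$ with $X,Y,Z\in\ker\theta$. By Proposition~\ref{prop:normal}(i), locally $H=\kappa g+\theta\otimes\alpha+\alpha\otimes\theta$ for a smooth one-form $\alpha$. Differentiating and using~\eqref{eq:T}, we find
	\[
		(D_XH)(Y,Z)=\kappa(\nabla_Xg)(Y,Z)+H(X,Y)\alpha(Z).
	\]
	The left side is symmetric in $X,Y$, so $\Gamma(X,Y,Z)=0$. By density, the identity $\Gamma(\cdot,\cdot,Z)\wedge g(Z,\cdot)=0$ holds throughout $\calU$.

	In an orthonormal basis with dual basis $e^i$, this gives $\Gamma(\cdot,\cdot,e_i)=e^i\wedge\omega_i$. Polarization gives $e^i\wedge e^j\wedge(\omega_i-\omega_j)=0$, so $\omega_i(e_k)$ is independent of $i\ne k$. Therefore
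	\begin{equation}\label{eq:codazzi}
		\Gamma(X,Y,Z)=\omega(Y)g(X,Z)-\omega(X)g(Y,Z)
	\end{equation}
	for a one-form $\omega$, which is smooth because it is a multiple of a trace of $\Gamma$.

	On $\Tan\calU\oplus\R$, define the connection
	\[
		\widehat\nabla_X(Y,t)=\big(\nabla_XY-tSX,\ Xt+g(X,Y)+t\,\omega(X)\big).
	\]
	By~\eqref{eq:gauss} and~\eqref{eq:codazzi}, its curvature annihilates all $(Y,0)$. Let $\beta$ be the bundle-valued two-form obtained by applying the curvature to $(0,1)$. The Bianchi identity applied to $(Y,0)$ gives $\beta\wedge g(\cdot,Y)=0$ for every $Y$. Since $n\ge3$, this forces $\beta=0$. So $\widehat\nabla$ is flat, and a parallel frame identifies all fibers with $\R^{n+1}$. The form $X\mapsto(X,0)$ is closed because $\nabla$ is torsion-free and $g$ is symmetric. Its primitive $\iota$ and the section $\xi=(0,1)$ satisfy~\eqref{eq:imm}.
\end{proof}

The following observation will be applied both to boundaries of balls and to $\iota(\calU)$.

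\begin{lem}\label{lem:const}
	Let $\Sigma$ be a connected hypersurface of dimension at least two in a vector space, with definite second fundamental form. Let $\Phi$ be a smooth function on $\Sigma$ whose values are linear maps on that space. If $(X\Phi)Y=0$ for all tangent vectors $X,Y$, then $\Phi$ is constant.
\end{lem}
\begin{proof}
	With a local conormal $\nu$, we have $X\Phi=\beta(X)\otimes\nu$ for a vector-valued one-form $\beta$. Applying $\dd(\dd\Phi)(X,Y)=0$ to a tangent vector $Z$ gives $\beta(Y)\mathrm{II}(X,Z)=\beta(X)\mathrm{II}(Y,Z)$. Choose $Y=Z\ne0$ with $\mathrm{II}(X,Y)=0$ to obtain $\beta(X)=0$.
\end{proof}

\begin{thm}[Classification]\label{thm:class}
	Let $n\ge4$, and let $(\Ret,\rho)$ preserve convexity.
	\begin{enumerate}
		\item[(i)] Every point with $\rank S\ge2$ has a neighborhood that embeds in $\R^{n+1}$ in such a way that $\Ret$ is a normalization retraction near the zero section, and the small balls of $\rho$ are its caps.
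		\item[(ii)] Near a point where $S$ has locally constant rank $j\le1$, there are $n-j$ functions $t_i$ with independent differentials such that $t_i(\Ret_y(v))=t_i(y)+\dd t_i[v]$ for small $v$.
	\end{enumerate}
	The points covered by \textup{(i)} and \textup{(ii)} form an open dense set.
\end{thm}
\begin{proof}
	Condition~\eqref{eq:T} holds by Theorem~\ref{thm:char}. The last assertion follows from lower semicontinuity of the rank.

	In case~(ii), the annihilator of $\im S$ is parallel by Proposition~\ref{prop:normal}, and its curvature vanishes by~\eqref{eq:gauss}. It therefore has a local frame of parallel one-forms. These are closed, so they are differentials $\dd t_i$. By~\eqref{eq:normal}, they annihilate every $K^y$. Hence each $t_i$ is affine in each chart $\Lift_y$ by~\eqref{eq:hess}.

	In case~(i), take a small contractible neighborhood $\calU$ on which $\rank S\ge2$ and on which the map $\iota$ of Proposition~\ref{prop:immersion} is an embedding.

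	\emph{Step 1: the embedding is affine on each level set.} Fix $y\in\calU$ and use the coordinate $v=\Lift_y(z)$ on a small punctured ball. Put $\Sigma_s=\{\rho_y=s\}$, $\mu=1/\kappa$ and $\Phi=\dd\iota-\mu\,\xi\otimes\theta$. For $X,Y\in\ker\theta$, condition~\eqref{eq:T} gives
	\[
		(X\Phi)Y=\big(g(X,Y)-\mu H(X,Y)\big)\xi=0.
	\]
	By Lemma~\ref{lem:const}, $\Phi$ has a constant value $\Phi_s$ on $\Sigma_s$. The differential of $\iota-\Phi_{\rho_y}v$ is $(\mu\xi-\Phi'_{\rho_y}v)\,\theta$, so this function also has a constant value $b_s$ on $\Sigma_s$. The affine maps $\Psi_s(v)=\Phi_sv+b_s$ are smooth in $s>0$ and satisfy
	\begin{equation}\label{eq:Psi}
		\iota=\Psi_{\rho_y}(v),\qquad \mu\,\xi=\Psi'_{\rho_y}(v),
	\end{equation}
	where primes denote derivatives in $s$. As $s\to0$, they converge to $\Psi_0(v)=\iota(y)+\dd\iota_y[v]$.

	\emph{Step 2: rescaling the transversal field.} For $X\in\ker\theta$, equations~\eqref{eq:T} and~\eqref{eq:Psi} give
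	\begin{equation}\label{eq:second}
		\nabla^2(\mu\xi)(X,X)=D^2(\mu\xi)(X,X)=g(X,X)\,\kappa\,\Psi''_{\rho_y}(v).
	\end{equation}
	By~\eqref{eq:imm}, the tangential part of the left side, in the splitting $\dd\iota(\Tan\M)\oplus\R\xi$, is
	\[
		-2\,\dd\mu(X)SX-\mu(\nabla_XS)X-\mu\,\omega(X)SX.
	\]
	Using Proposition~\ref{prop:normal}(i), we obtain a vector $\lambda$ such that
	\[
		(2\,\dd\log\mu+\phi+\omega)(X)\,SX=g(X,X)\,\lambda\qquad\text{for all }X\in\ker\theta.
	\]
	The linear form on the left vanishes at some nonzero $X\in\ker\theta$, so $\lambda=0$. Since $S|_{\ker\theta}\ne0$, that form vanishes on all of $\ker\theta$. Thus $\psi=-(\phi+\omega)/2$, which does not depend on $y$, restricts to $\dd\log\mu$ on each $\Sigma_s$. Every two-plane is tangent to such a level set for some $y$. Hence $\psi$ is closed, and $\psi=\dd\log\mu_0$ for a positive function $\mu_0$ on $\calU$. For each $y$, we have $\mu/\mu_0=\gamma(\rho_y)$ with a positive function $\gamma$ that tends to $1/\mu_0(y)$ at zero.

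	\emph{Step 3: the rescaled field is affine.} Put $F=\mu_0\xi$. By~\eqref{eq:Psi}, $F=\Psi'_{\rho_y}(v)/\gamma(\rho_y)$. As in~\eqref{eq:second}, the quotient $\nabla^2F(X,X)/g(X,X)$ is constant on each hyperplane of a tangent space. Any two hyperplanes share a nonzero vector, so $\nabla^2F=g\,\lambda$ for a smooth $\R^{n+1}$-valued function $\lambda$. Define a matrix-valued function $B$ by $B\,\dd\iota=\dd F$ and $B\xi=\lambda$. Differentiation gives
	\[
		(XB)\,\dd\iota[Y]=\nabla^2F(X,Y)-g(X,Y)B\xi=0.
	\]
	By Lemma~\ref{lem:const}, $B$ is constant. Thus $F=a\circ\iota$ for an affine field $a(p)=Bp+b$. This field is transversal, and the second fundamental form relative to it is $g/\mu_0$, which is positive definite.

	\emph{Step 4: integration.} By~\eqref{eq:Psi}, the identity $\Psi_s'=\gamma(s)\,a\circ\Psi_s$ holds on $\Sigma_s$. Both sides are affine and $\Sigma_s$ affinely spans $\Tan_y\M$, so it holds everywhere. With $t(s)=\int_0^s\gamma$ and the flow $\varphi$ of $a$, we get $\Psi_s=\varphi_{t(s)}\circ\Psi_0$. Consequently,
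	\[
		\iota(\Ret_y(v))=\varphi_{t(s)}\big(\iota(y)+\dd\iota_y[v]\big),\qquad s=\rho_y(\Ret_y(v)).
	\]
	This is the normalization retraction of $(\iota(\calU),a)$. Since $t$ is strictly increasing, the two divergences have the same small balls.
\end{proof}

\subsection{Global obstructions}

The local structure restricts the manifold itself, whatever retraction and divergence are chosen.

\begin{thm}[Topology]\label{thm:global}
	Assume that $(\Ret,\rho)$ satisfies~\eqref{eq:T}, as is the case if it preserves convexity.
	\begin{enumerate}
		\item[(i)] The first Pontryagin class of $\M$ vanishes in real cohomology.
		\item[(ii)] If $n\ge4$, $\M$ is compact and simply connected, and $\M$ and $\Ret$ are real analytic, then $\M$ is diffeomorphic to the standard sphere.
	\end{enumerate}
\end{thm}
\begin{proof}
	By~\eqref{eq:gauss}, the curvature matrix in a local frame has entries $\Omega^i_j=\sigma^i\wedge\nu_j$, where $\sigma^i$ are the components of $S$ and $\nu_j=g(\cdot,e_j)$. Hence
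	\[
		\trace(\Omega\wedge\Omega)=-\trace\Omega\wedge\trace\Omega.
	\]
	The form $\trace\Omega$ is exact, being the curvature of the real line bundle $\det\Tan\M$. By Chern--Weil theory~\cite{MilS74}, $\trace(\Omega\wedge\Omega)$ then represents a nonzero multiple of $p_1(\M)$. This proves~(i).

	For~(ii), the rank of $S_y$ is the dimension of the span of the values of the analytic tensor $(DK^y)_y$ in~\eqref{eq:gauss}. It is therefore maximal on an open dense set.

	If this maximal rank is at most one, the proof of Theorem~\ref{thm:class}(ii) provides a nonzero parallel one-form on an open set. Since $\nabla$ is analytic, this form continues along every path: in an analytic coordinate ball, radial parallel transport defines an analytic form, which is parallel everywhere if it is so on an open subset. By simple connectivity, we obtain a global parallel one-form. It is closed, hence exact, and vanishes nowhere. This is impossible on a compact manifold.

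	So the maximal rank is at least two, and Proposition~\ref{prop:immersion} immerses $\M$ in $\R^{n+1}$ with definite second fundamental form. The Gauss map is a local diffeomorphism from the compact manifold $\M$ to the unit sphere. It is thus a covering, and hence a diffeomorphism.
\end{proof}

\section{Applications}\label{sec:appl}

The three model problems of~\cite{EPPSV26} exhibit the three typical situations: an obstruction, a curved normalization retraction, and a flat retraction.

\subsection{Kohn--Sham problem}

The discrete orbitals belong to the complex Stiefel manifold $\St(m,N)=\{\Psi\in\C^{N\times m}:\Psi^*\Psi=I\}$. Identifying orbitals with the same span gives the complex Grassmann manifold $\Gr(m,N)$. Neither formulation admits a convexity-preserving analytic retraction.

\begin{prop}\label{prop:KS}
	Condition~\eqref{eq:T} fails for every divergence and every analytic retraction on $\St(m,N)$ with $2\le m<N$. It fails for every divergence and every smooth retraction on $\Gr(m,N)$ with $m(N-m)\ge2$.
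\end{prop}
\begin{proof}
	The Stiefel manifold is compact and simply connected, and its real cohomology is an exterior algebra on $m$ generators. It has dimension at least eight and is not a sphere, so Theorem~\ref{thm:global}(ii) applies.

	For the Grassmann manifold, we may assume $m\le N/2$, and then $N-m\ge2$. Fixing $m-1$ directions and letting the last one vary in a complementary three-dimensional subspace embeds $\C\mathbb P^2$. The tangent bundle of $\Gr(m,N)$ is $\mathrm{Hom}(\mathcal S,\C^N/\mathcal S)$, where $\mathcal S$ is the tautological bundle. Up to trivial summands, its restriction has the class $(N-m+1)\mathcal O(1)-(m-1)\mathcal O(-1)$. Hence $p_1$ restricts to $N-2m+2>0$ times the square of the hyperplane class, and Theorem~\ref{thm:global}(i) applies.
\end{proof}

For the polar retraction $\Ret_\Psi(V)=(\Psi+V)(I+V^*V)^{-1/2}$ used in~\cite{EPPSV26}, the exponent in the lower bound grows linearly with the size of the coarse basis.

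\begin{prop}[Polar retraction]\label{prop:polar}
	Let $m\ge2$ and $N\ge m+2$. For the polar retraction and any divergence, Theorem~\ref{thm:lower} applies on every small ball with $k=2(N-m)-3$.
\end{prop}
\begin{proof}
	The initial acceleration of $\Ret_\Psi(tV)$ is the normal vector $-\Psi V^*V$, so $\nabla$ is the Levi-Civita connection of the Frobenius metric. Choose a unit vector $e\in\C^N$ with $\Psi^*e=0$, and let $e_1,e_2$ be the first coordinate vectors of $\R^m$. Set
	\[
		V=s\,e\,e_1^\top,\qquad U=h\,(e_1+e_2)^\top,\qquad \Psi^*h=0,\quad e^*h=0,
	\]
	where $s>0$ is such that $Z=\Ret_\Psi(V)$ lies on the boundary of the ball. With $\gamma=\sqrt{1+s^2}$ and $G=\diag(\gamma^2,1,\dots,1)$, we have
	\[
		c(t)=\Ret_\Psi(V+tU)=(\Psi+V+tU)(G+t^2U^*U)^{-1/2}.
	\]
	Thus $Z^*\ddot c(0)=2G^{1/2}\Delta$, where $\Delta$ is the derivative of the inverse square root at $G$ in the direction $U^*U$. Its relevant entries are $\Delta_{12}=\Delta_{21}=-\|h\|^2/(\gamma(\gamma+1))$. The functional $\ell(Y)=\operatorname{Re}\big((Z^*Y)_{12}-(Z^*Y)_{21}\big)$ vanishes on the normal space at $Z$. By~\eqref{eq:hess},
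	\[
		\ell\big(K_Z^\Psi(\dot c(0),\dot c(0))\big)=\ell(\ddot c(0))=-\frac{2(\gamma-1)}{\gamma(\gamma+1)}\,\|h\|^2.
	\]
	The velocities $\dot c(0)=UG^{-1/2}$ form a real space of dimension $2(N-m-1)$. Intersecting it with $\ker\theta$ loses at most one dimension.
\end{proof}

\subsection{Gross--Pitaevskii problem}

On the ellipsoid $\{p\in\R^{n+1}:p^\top Mp=1\}$ with mass matrix $M$, the projective retraction $(x+v)/\|x+v\|_M$ is the normalization retraction for $a(p)=-p$. Here $\tau(p)=\log\|p\|_M$, and the caps are the geodesic balls of the $M$-metric. The proof of Proposition~\ref{prop:norm} applies to every cap of angular radius less than $\pi/4$, since all liftings between its points exist and the segments are great-circle arcs in the cap. On these caps, the hypothesis used for descent in~\cite{EPPSV26} therefore also makes the coarse problem a convex program.

The exponential map on the same balls behaves differently. Let $\delta_y$ denote the distance from $y$, and let $c(t)=\exp_y(v+tu)$ with $\|v\|_M=\varrho$ and $u^\top Mv=0$. At $t=0$,
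\[
	(\delta_y\circ c)''=\frac{\|u\|_M^2}{\varrho},\qquad
	\nabla^2\delta_y(\dot c,\dot c)=\frac{\sin\varrho\cos\varrho}{\varrho^2}\,\|u\|_M^2 .
\]
By~\eqref{eq:hess}, the difference is $\dd\delta_y[K^y(\dot c,\dot c)]$, and it is positive definite in $u$. For $n\ge2$, Theorem~\ref{thm:lower} thus gives the lower bound $\Omega(\varepsilon^{-(n-1)/2})$ on every small ball. The two retractions follow the same great circles and differ only in their parametrization, which changes both the class of $\Ret$-convex objectives and the correction term.

\subsection{Binary continuous cuts problem}

On the Bernoulli manifold $(0,1)^n$, the $e$-retraction is addition in logit coordinates. All lifting charts differ by affine maps, so $K^y=0$ and convexity is preserved. This is the case $j=0$ of Theorem~\ref{thm:class}(ii). Retraction convexity here means convexity in the logit variables, which does not follow from convexity of the relaxed cut energy in the label variables.

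\subsection{Discussion}

\textit{Meaning of the lower bounds.} The hard objectives are constructed functions rather than physical energies, and the constants depend on the ball. They show what retraction convexity alone can guarantee. The convergence theorem of~\cite{EPPSV26} is unaffected, because it does not require a minimizer of the coarse model.

\textit{Role of the domain.} As in~\cite{EPPSV26}, convexity is assumed on the set over which the coarse model is minimized. The proof of Theorem~\ref{thm:lower} uses this. Assuming convexity on a larger set is a different hypothesis, which we have not classified.

\section{Conclusion}\label{sec:concl}

In dimension at least four, the tangency condition decides whether retraction convexity passes from the coarse objective to the coarse model on small balls. Its nondegenerate solutions are the normalizations onto convex hypersurfaces along affine flows. A single quadratic normalization constraint therefore admits convex coarse models, whereas topology rules out the same guarantee for the orthogonality constraints of Proposition~\ref{prop:KS}.

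Two cases remain incomplete. In dimensions two and three, we have shown that the tangency condition is necessary and that normalization is sufficient, but have not proved a converse. In the case $\rank S=1$, Theorem~\ref{thm:char} still gives an exact criterion, but Theorem~\ref{thm:class} does not list the admissible updates of the remaining coordinate.

\end{document}
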